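# ONE SAMPLE MEAN BASED INDEX FOR EVERY NUMBER OF ARMS IN THE SUB-GAUSSIAN MULTI-ARMED BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agrawal's index for an arm depends only on the time $n$, the number of plays of that arm, and its sample mean. It involves neither the horizon nor the number $p$ of arms. For sub-Gaussian rewards with known scale $\sigma$, we construct an index of this kind whose regret, for all $p$ and $n$, is at most $C\sigma\sqrt{pn}$ plus the cost of playing each arm once. The same index satisfies a finite-time logarithmic bound and retains Agrawal's asymptotic constant, which is optimal for Gaussian and Bernoulli arms. The main change is to replace $n$ in the confidence level by the largest power of two dividing $n$, so the index is not monotone in time. We also prove that monotonicity has a price. For unit-variance Gaussian rewards, consider an index that is non-decreasing in time, is never below the sample mean, and is within $\sqrt{p/n}$ of it after $n$ plays out of $2n$. If its worst-case regret with two arms has the optimal order, then with $p$ arms it is at least of order $\sqrt{pn\log p}$, for large $p$ and $n\ge p\log p$.

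UPPER CONFIDENCE BOUNDS; MINIMAX REGRET; ASYMPTOTIC EFFICIENCY; RULER SEQUENCE

## 1. Introduction

In the multi-armed bandit problem a player samples repeatedly from $p$ unknown reward distributions. The *regret* is the expected shortfall relative to always sampling the one with the highest mean. An *index policy* gives each arm a score, computed from the time and from that arm's own rewards, and plays the arm with the highest score. Agrawal [1] showed that indices based on the sample mean achieve $O(\log n)$ regret, with the optimal constant of Lai and Robbins [13] for exponential families. He also raised the question of what is lost by considering only index policies. His indices do not involve $p$, so a single function serves for every number of arms. We determine how far the finite-time performance of such indices can be improved.

Write $\Delta_j$ for the gap between the highest mean and the mean of arm $j$. For rewards of unit scale and bounded gaps, three standards are now in common use:

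1. worst-case regret $O(\sqrt{pn})$, which is the best possible order [5];
2. regret $O(\sum_{\Delta_j>0}\Delta_j^{-1}\log n)$ with an absolute constant, as in [4];
3. asymptotic efficiency in the sense of [13].

The usual index with confidence level $\log n$ misses the first standard by a logarithmic factor [10]. Lai's level $\log(n/i)$, where $i$ is the number of plays of the arm [12], reduces the factor to $\sqrt{\log p}$. Audibert and Bubeck [3] removed it by using $\log(n/(pi))$, and their index has since been made horizon-free and efficient [6], [8], [18]. These indices contain $p$, and Lattimore [14] showed that the index of [3] fails the second standard. The two sampling rules of [11] divide the guarantees in the same way. Lattimore's policy [15] meets all three standards for Gaussian rewards, but it needs the horizon, and each score depends on the play counts of all the arms. Tsallis-INF [20] meets the first two (the second when the best arm is unique), but it also couples the arms.

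We construct a sample mean based index that meets all three standards and uses neither $p$ nor the horizon. To our knowledge, no index in Agrawal's sense was known to meet the first standard without using $p$, or to meet all three even when $p$ is used. The dependence on time cannot also be dropped: Gore and Kalyanakrishnan [9] show that indices which depend only on an arm's own history, and change only when it is played, cannot have polylogarithmic regret on all instances.

Section 2 sets up the problem and states a lower bound for monotone indices (Theorem 2.1). Under a normalisation, Agrawal's condition that the index be non-decreasing in time costs a factor $\sqrt{\log p}$ if the index does not use $p$. If the index does use $p$, the condition still makes the first two standards incompatible.

Section 3 collects three probability inequalities.

Section 4 contains the construction and the main upper bound (Theorem 4.2). The closest earlier idea is RandUCB [19], which draws at each stage a random confidence width common to all arms; its worst-case bounds contain logarithmic factors. Our schedule is deterministic and resembles the universal restart schedule of [17]. The argument of waiting for an optimistic stage comes from the analysis of Thompson sampling [2].

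Section 5 treats one-parameter families. For Gaussian arms with bounded means, the one index is minimax up to an absolute constant under lower bounds on the gaps that it is never told (Theorem 5.2).

## 2. The problem

Arm $j\in\{1,\dots,p\}$, $p\ge2$, produces i.i.d. rewards $X^j_1,X^j_2,\dots$ with law $\rho_j$ from a known family $\mathcal N$, independently of the other arms. Let $m_j$ be its mean and $\bar X^j_i$ the average of its first $i$ rewards. Put $m^*:=\max_j m_j$ and $\Delta_j:=m^*-m_j$. The *count* $T_n(j)$ is the number of plays of arm $j$ in the first $n$ stages, and the regret is

$$R_n:=\sum_{j=1}^p\Delta_j\,E\,T_n(j).$$

For a law $\rho$ with mean $m_\rho$, let

$$c_\rho(\theta):=\log\int e^{\theta x}\rho(dx),\qquad I_\rho(x):=\sup_{\theta}\{\theta x-c_\rho(\theta)\}.$$

On $x\le m_\rho$ the function $I_\rho$ is non-increasing, and the supremum may be restricted to $\theta\le0$. We assume throughout that, for a known $\sigma>0$, every $\rho\in\mathcal N$ is *$\sigma$-sub-Gaussian*:

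$$c_\rho(\theta)\le\theta m_\rho+\sigma^2\theta^2/2\qquad\text{for all }\theta\in\mathbb R.\tag{2.1}$$

This implies $I_\rho(x)\ge(x-m_\rho)^2/2\sigma^2$. The letter $C$ denotes an absolute constant whose value may change from line to line.

**Index policies.** An index is a family $\boldsymbol g$ of Borel functions $g_{ti}(X_1,\dots,X_i)$, $1\le i\le t$. The associated policy begins by playing every arm once. At *decision* $t\ge p$ it evaluates $g_{t,T_t(j)}$ on the rewards of each arm $j$, and it plays a maximiser at stage $t+1$. Ties may be broken by any rule based on the past. We call $\boldsymbol g$ *monotone* if it satisfies the following two conditions.

**A1.** For each $i$, $g_{ti}$ is non-decreasing in $t\ge i$.

**B.** $g_{ti}(X_1,\dots,X_i)\ge\bar X_i$.

The first is condition A1 of [1]. Both hold for every index constructed there.

**Lower bound.** Let $\mathcal G$ be the family of Gaussian laws with variance $1$ and mean in $[0,1]$. For a given index, let $R^*_n(p)$ be the supremum of $R_n$ over $\mathcal G^p$.

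**Theorem 2.1.** *There is an absolute constant $p_0$ with the following property. Let $p\ge p_0$ and $n\ge p\log p$. Let $\boldsymbol g$ be a monotone index, possibly depending on $p$ and $n$, such that*

$$g_{2n,n}(X_1,\dots,X_n)\le\bar X_n+\sqrt{p/n}.\tag{2.2}$$

*Suppose that at least one of the following holds:*

*(a) $R^*_t(2)\le p^{1/12}\sqrt t$ for all $t\le n$;*

*(b) $n=p^2$, and $R_n\le p^{1/4}\sum_{j:\Delta_j>0}\Delta_j^{-1}\log n$ throughout $\mathcal G^p$.*

*Then*

$$R^*_{2n}(p)\ge\tfrac1{320}\sqrt{pn\log p}.$$

*Proof.* See the Appendix.

Some normalisation such as (2.2) is needed to give A1 content, since adding a function of $t$ to an index does not change the policy.

**Corollary 2.2.** *Let $\boldsymbol g$ be a fixed monotone index with $g_{2n,n}\le\bar X_n+bn^{-\gamma}$ for all $n$, where $b>0$ and $0<\gamma\le1/2$. Then $\sup_{n\ge p\ge2}R^*_n(p)/\sqrt{pn}=\infty$.*

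*Proof.* If the supremum were finite, (a) would hold for all large $p$. Theorem 2.1 with $p=\lceil n^{1-\gamma}\rceil$ and $n\to\infty$ then gives a contradiction. ∎

**Remark 2.3.** The factor $\sqrt{\log p}$ is sharp. The index $\bar X_i+2\sqrt{\log(t/i)/i}$, of Lai's type, is monotone, satisfies (2.2) for $p\ge3$, and has $R^*_n(p)\le C\sqrt{pn\log p}$ for all $n\ge p\ge2$. The standard argument is recalled in the Appendix.

## 3. Large deviation preliminaries

The three lemmas below are standard; the second uses the peeling argument of [7]. Let $X_1,X_2,\dots$ be i.i.d. with a $1$-sub-Gaussian law $\rho$, and put $S_l:=l(\bar X_l-m_\rho)$.

**Lemma 3.1 (line crossing).** *For $a,b>0$,*

$$P(S_l\ge a+bl\text{ for some }l)\le e^{-2ab}.$$

*The same bound holds for $-S_l$.*

*Proof.* Apply the maximal inequality to the non-negative supermartingale $\exp\{2bS_l-2b^2l\}$. ∎

**Lemma 3.2 (deviations on a block).** *For $i\ge1$ and $f>1$,*

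$$P\big(\bar X_l\le m_\rho\text{ and }lI_\rho(\bar X_l)\ge f\text{ for some }i\le l<2i\big)\le e\lceil f\rceil e^{-f}.$$

*Proof.* For $x\le m_\rho$ and $s>0$, the martingales $\exp\{l(\theta\bar X_l-c_\rho(\theta))\}$ with $\theta\le0$ give

$$P(\bar X_l\le x\text{ for some }l\ge s)\le e^{-sI_\rho(x)}.$$

The set $\{x\le m_\rho:I_\rho(x)\ge a\}$ is a half-line, so $\bar X_l$ enters it at some $l\ge s$ with probability at most $e^{-sa}$. Cover $[i,2i)$ by $\lceil f\rceil$ intervals of the form $[s,s(1+1/f)]$. On each of them the event in the lemma requires $I_\rho(\bar X_l)\ge(f-1)/s$, which has probability at most $e^{1-f}$. ∎

**Lemma 3.3 (change of mean).** *Let $P$ and $P'$ correspond to unit-variance Gaussian problems that differ only in the mean of one arm, by an amount $d$. If the event $A$ depends on that arm only through its first $l$ rewards, then $P(A)^2\le e^{ld^2}P'(A)$.*

*Proof.* The likelihood ratio of those $l$ rewards has second moment $e^{ld^2}$ under $P'$. Apply the Cauchy–Schwarz inequality. ∎

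## 4. Sample mean based indices with oscillating confidence levels

Let $J(x,z)\in[0,\infty]$, defined for $x\le z$, have the following properties.

**P1.** $J(x,z)\le I_\rho(x)$ whenever $\rho\in\mathcal N$ and $z<m_\rho$.

**P2.** $J$ is non-increasing in $x$.

**P3.** $J$ is non-decreasing in $z$.

**P4.** $J(x,z)\ge(z-x)^2/2\sigma^2$.

The first three are the conditions of [1], with P1 rewritten by the contraction principle. The fourth costs nothing: by (2.1), taking the maximum of $J$ and the quadratic preserves P1–P3. The smallest admissible choice is the quadratic itself, and the largest is

$$J^1(x,z):=\inf\{I_\rho(x):\rho\in\mathcal N,\ m_\rho>z\}.$$

Put $U(x,a):=\inf\{z\ge x:J(x,z)\ge a\}$. This function is non-decreasing in both arguments, and $x\le U(x,a)\le x+\sigma\sqrt{2a}$.

**Definition 4.1.** *The level $v(t)$ of a positive integer $t$ is the largest $k$ such that $2^k$ divides $t$. Let*

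$$f_k:=k\log2+6\log(k+2),\qquad k\ge0.$$

*The ruler index of an arm with count $i$ and sample mean $x$ is*

$$g^J_{ti}(x):=U\big(x,f_{v(t)}/i\big)+\sigma/\sqrt i.\tag{4.1}$$

The levels form the ruler sequence $0,1,0,2,0,1,0,3,\dots$. Thus a confidence bound with error probability about $2^{-k}$ is used at a fraction about $2^{-k}$ of the decisions. A single unlucky arm can have the rare, very optimistic decisions to itself, whereas a crowd of poor arms must share them. This sharing replaces the knowledge of $p$.

**Theorem 4.2.** *Assume (2.1) and P1–P4. For all $p\ge2$, all $(\rho_1,\dots,\rho_p)\in\mathcal N^p$, all $n$ and all $\varepsilon>0$, the ruler index policy satisfies*

$$R_n\le\sum_{j}\Delta_j+C\Big(n\varepsilon+\sum_{j:\Delta_j>\varepsilon}\frac{\sigma^2}{\Delta_j}\log\frac{e\Delta_j}{\varepsilon}\Big).\tag{4.2}$$

*Moreover, with $J(x^+,z^-):=\sup_{x<w<y<z}J(w,y)$,*

$$\limsup_{n\to\infty}\frac{R_n}{\log n}\le\sum_{j:\Delta_j>0}\frac{\Delta_j}{J(m_j^+,m^{*-})}.\tag{4.3}$$

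The constant in (4.3) is that of [1, Theorem 4.10]. The policy does not use $\varepsilon$, so (4.2) may be optimised separately for every instance and every $n$.

**Corollary 4.3.** *Under the same assumptions,*

$$R_n\le\sum_j\Delta_j+C\sigma\sqrt{pn}$$

*and*

$$R_n\le\sum_{j:\Delta_j>0}\Big(\Delta_j+\frac{C\sigma^2}{\Delta_j}\log\Big(e+\frac{n\Delta_j^2}{\sigma^2}\Big)\Big).$$

*Proof.* For the first bound take $\varepsilon=\sigma\sqrt{p/n}$, and note that $x^{-1}\log(ex/\varepsilon)\le1/\varepsilon$ for $x\ge\varepsilon$. For the second take $\varepsilon=\sigma^2/(n\Delta_{\min})$, where $\Delta_{\min}$ is the smallest positive gap. ∎

The theorem will follow from Lemmas 4.4–4.6. By rescaling, we take $\sigma=1$ for the rest of this section. Let $G^j_l(k)$ be the index of arm $j$ when its count is $l$ and the level is $k$. It is non-decreasing in $k$. Since $f_k>4$,

$$\bar X^j_l+l^{-1/2}\le G^j_l(k)\le\bar X^j_l+2\sqrt{f_k/l}.\tag{4.4}$$

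For $\delta>0$ define, with $\sup\varnothing:=0$,

$$\Lambda_j(\delta):=\sup\{l:\bar X^j_l\ge m_j+\delta\},\qquad M_j(k,\delta):=\sup\{l:G^j_l(k)\ge m_j+\delta\}.$$

We write $\|Y\|_2:=(EY^2)^{1/2}$.

**Lemma 4.4.** $\|\Lambda_j(\delta)\|_2\le C\delta^{-2}$ *and* $\|M_j(k,\delta)\|_2\le Cf_k\delta^{-2}$.

*Proof.* Lemma 3.1 with $a=\delta s/2$ and $b=\delta/2$ gives $P(\Lambda_j(\delta)\ge s)\le e^{-s\delta^2/2}$ for all $s>0$. This proves the first bound. By (4.4), $M_j(k,\delta)\le16f_k\delta^{-2}+\Lambda_j(\delta/2)$, which proves the second. ∎

Next we consider the level that makes arm $j$ optimistic throughout a block of counts:

$$K_{j,i}:=\min\{k\ge0:U(\bar X^j_l,f_k/l)\ge m_j\text{ for all }i\le l<2i\}.$$

**Lemma 4.5.** *Let $K=K_{j,i}$. If $y\ge0$ and $P(A)\le e^{-y}$, then*

$$E[2^Kf_K1_A]\le C(1+y)^{-3}.$$

*Proof.* If $K>k$, there are $l\in[i,2i)$ and $z\in[\bar X^j_l,m_j)$ with $J(\bar X^j_l,z)\ge f_k/l$. By P1, $lI_{\rho_j}(\bar X^j_l)\ge f_k$. Lemma 3.2 and the bound $f_k\le C(k+1)$ therefore give

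$$P(K\ge k)\le C2^{-k}(k+1)^{-5},\qquad k\ge0.$$

Hence

$$E[2^Kf_K1_A]\le C\sum_{k\le y}2^k(k+1)e^{-y}+C\sum_{k>y}(k+1)^{-4}\le C(1+y)^{-3}.\qquad∎$$

At most decisions the ruler index is not a high-probability upper bound on the mean. The next lemma replaces that property. Let $W(u)$ be the total number of decisions, over the infinite horizon, at which *every* index is less than $m^*-2u$.

**Lemma 4.6.** *For every $\varepsilon>0$,*

$$\int_\varepsilon^\infty EW(u)\,du\le C\Big(\frac1\varepsilon+\sum_{h:\Delta_h>\varepsilon}\frac1{\Delta_h}\Big).$$

*Proof.* Let $Q:=\{j:\Delta_j\le\varepsilon\}$ and $q:=|Q|\ge1$. Fix $u\ge\varepsilon$. In this proof $i$ ranges over $1,2,4,8,\dots$.

*Reduction to blocks.* For $j\in Q$ let

$$L_j:=\sup\{l:\bar X^j_l+l^{-1/2}<m_j-u\},\qquad L:=\min_{j\in Q}L_j.$$

Lemma 3.1 with $a=\sqrt s$ and $b=u$ gives

$$P(L_j\ge s)\le e^{-2u\sqrt s}\quad(s>0),\qquad\text{and so}\qquad\|L_j\|_2\le Cu^{-2}.\tag{4.5}$$

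Let $\tau\le\infty$ be the first decision at which some $j\in Q$ has count greater than $L_j$. By (4.4), the index of that arm is at least $m_j-u\ge m^*-2u$ from then on. So $W(u)$ is at most the number of decisions before $\tau$.

Let $V_{j,i}$ be the number of decisions before $\tau$ at which the count of arm $j$ lies in $[i,2i)$. Before $\tau$, an arm of $Q$ with $L_j=L$ has count at most $L$. Therefore

$$W(u)\le\sum_{j\in Q}\sum_i1\{L\ge i\}V_{j,i}.\tag{4.6}$$

*The time spent in one block.* Fix $j\in Q$ and $i$, and write $K=K_{j,i}$. The decisions counted by $V_{j,i}$ are consecutive. Call one of them *marked* if its level is exactly $K$. At a marked decision the index of arm $j$, and hence that of the arm played, is at least $m_j+(2i)^{-1/2}$.

Arm $j$ is played at no more than $i$ marked decisions. For $h\ne j$ put $\delta_h:=\Delta_h-\Delta_j+(2i)^{-1/2}$ and

$$Y_h(k):=\begin{cases}L_h,&\text{if }h\in Q\text{ and }i>1/(8\varepsilon^2),\\ M_h(k,\delta_h),&\text{otherwise.}\end{cases}$$

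In the second case $\delta_h\ge\frac12(2i)^{-1/2}$, because either $\Delta_h>\Delta_j$ or $(2i)^{-1/2}\ge2\varepsilon$. If $\Delta_h>2\varepsilon$, we also have $\delta_h\ge\Delta_h/2$.

Whenever arm $h$ is played at a marked decision, its count is at most $Y_h(K)$. In the first case this holds because the decision precedes $\tau$. In the second it holds because the index of $h$ is at least $m_h+\delta_h$. So there are at most $Y_h(K)$ such plays. Any $2^{K+1}$ consecutive integers include one of level $K$, and hence

$$V_{j,i}\le2^{K+1}\Big(1+i+\sum_{h\ne j}Y_h(K)\Big).\tag{4.7}$$

*Expectations.* Define

$$H(i):=\sum_{h:\Delta_h\le2\varepsilon}i+\sum_{h:\Delta_h>2\varepsilon}\min\{i,\Delta_h^{-2}\}.$$

Lemma 4.4 and (4.5) show that, for each fixed $k$,

$$\Big\|1+i+\sum_{h\ne j}Y_h(k)\Big\|_2\le Cf_kH(i).$$

In the first case of the definition of $Y_h$ we have used $u^{-2}\le\varepsilon^{-2}<8i$.

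Put $y:=2u\sqrt i$. The variables $K$ and $L_j$ depend only on the reward sequence of arm $j$, while $Y_h(k)$ and $L_h$ depend only on that of arm $h$. By (4.5), the event that $L_h\ge i$ for all $h\in Q\setminus\{j\}$ has probability at most $e^{-(q-1)y}$. Condition on the reward sequence of arm $j$, apply the Cauchy–Schwarz inequality to (4.7), and then use Lemma 4.5. This gives

$$\begin{aligned}E[1\{L\ge i\}V_{j,i}]&\le CH(i)\,e^{-(q-1)y/2}\,E[2^Kf_K1\{L_j\ge i\}]\\&\le CH(i)\,e^{-(q-1)y/2}(1+y)^{-3}\\&\le CH(i)(1+qy)^{-3}.\end{aligned}$$

The last step uses $1+qy\le(1+y)(1+(q-1)y)$.

*Summation.* Substitute this into (4.6) and integrate over $u$ to obtain

$$\int_\varepsilon^\infty EW(u)\,du\le C\sum_iH(i)\,i^{-1/2}(1+q\varepsilon\sqrt i)^{-2}.$$

For every $a>0$ we have $\sum_i\min\{i^{1/2},a^2i^{-1/2}\}\le Ca$. Thus an arm with $\Delta_h>2\varepsilon$ contributes at most $C/\Delta_h$, and any other arm contributes at most $C/(q\varepsilon)$. The $q$ arms of $Q$ together contribute at most $C/\varepsilon$. For an arm with $\varepsilon<\Delta_h\le2\varepsilon$ we have $1/(q\varepsilon)\le2/\Delta_h$. The lemma follows. ∎

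*Proof of Theorem 4.2.* The first $p$ stages cost at most $\sum_j\Delta_j$. Consider a decision $t<n$ of level $k$ at which arm $j$ is played. It belongs to one of three classes.

(i) $\Delta_j\le8\varepsilon2^{k/2}$. At most $n2^{-k}$ decisions have level $k$, so this class costs at most

$$8n\varepsilon\sum_{k\ge0}2^{-k/2}\le28n\varepsilon.$$

(ii) $\Delta_j>8\varepsilon2^{k/2}$, and the index of $j$ is at least $m_j+\Delta_j/2$. Then $\Delta_j>\varepsilon$ and $k\le k_j:=\lfloor2\log_2(\Delta_j/\varepsilon)\rfloor$. Arm $j$ therefore has at most $M_j(k_j,\Delta_j/2)$ plays in this class. By Lemma 4.4, their expected cost is at most $C\Delta_j^{-1}\log(e\Delta_j/\varepsilon)$.

(iii) $\Delta_j>8\varepsilon2^{k/2}$, and the index of $j$ is less than $m_j+\Delta_j/2=m^*-\Delta_j/2$. Since $j$ has the highest index, the decision is counted by $W(u)$ for every $u\le\Delta_j/4$. Let $\Delta'$ be the smallest gap exceeding $8\varepsilon$; if there is none, the class is empty. The interval $[\Delta'/8,\Delta_j/4]$ has length at least $\Delta_j/8$, so the class costs at most $8\int_{\Delta'/8}^\infty W(u)\,du$. By Lemma 4.6, its expected cost is at most

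$$C\Big(\frac1{\Delta'}+\sum_{h:\Delta_h>\Delta'/8}\frac1{\Delta_h}\Big)\le C\sum_{h:\Delta_h>\varepsilon}\frac1{\Delta_h}.$$

Adding the three bounds proves (4.2).

For (4.3), fix $m_j<w<y<m^*$ and put $u:=(m^*-y)/3$. Since $W$ is non-increasing, Lemma 4.6 shows that $EW(u)<\infty$. At a decision not counted by $W(u)$, the arm played has index at least $y+u$.

Let $F_n:=f_{\lfloor\log_2n\rfloor}=\log n+O(\log\log n)$. Suppose that the count $l$ of arm $j$ exceeds each of $u^{-2}$, $\Lambda_j(w-m_j)$ and $F_n/J(w,y)$. Then P2 gives $J(\bar X^j_l,y)\ge F_n/l$, so at every decision $t<n$ the index of $j$ is at most $y+l^{-1/2}<y+u$. Consequently

$$ET_n(j)\le1+EW(u)+u^{-2}+E\Lambda_j(w-m_j)+F_n/J(w,y).$$

Divide by $\log n$, let $n\to\infty$, and optimise over $w$ and $y$. ∎

## 5. One-parameter families

**Theorem 5.1.** *Let $\mathcal N=\{e^{\theta x-c(\theta)}\rho(dx):\theta\in\mathbb R\}$, where $c=c_\rho$ satisfies $0<\ddot c\le\sigma^2$ on $\mathbb R$. For every $p$, the ruler index policy with $J=J^1$ is asymptotically efficient and satisfies both bounds of Corollary 4.3.*

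*Proof.* Taylor's theorem gives (2.1). For two means $x<z$ of the family, $J^1(x,z)$ is the Kullback–Leibler number between the corresponding laws, and it is continuous in $(x,z)$ [1, Theorem 5.1]. So the right side of (4.3) equals the lower bound of [13]. ∎

We next show that prior knowledge of lower bounds on the gaps cannot improve on (4.2) by more than a constant factor. For $d=(d_2,\dots,d_p)\in[0,\frac12]^{p-1}$, let $\mathcal E(d)\subset\mathcal G^p$ consist of the instances in which, after some relabelling, arm $1$ is best and $\Delta_j\ge d_j$ for all $j\ge2$. The lower bound in the proof is the usual one; compare [16, Chapters 15 and 16].

**Theorem 5.2.** *For all $p$, $n$ and $d$, the ruler index policy with $\sigma=1$ and $J(x,z)=(z-x)^2/2$ satisfies*

$$\sup_{\mathcal E(d)}R_n\le C\inf_\phi\sup_{\mathcal E(d)}R^\phi_n.$$

*The infimum is over all policies $\phi$, including those that use $p$, $n$ and $d$.*

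*Proof.* Let $r>\sup_{\mathcal E(d)}R_n^\phi$ and put $\varepsilon:=8er/n$. If $\varepsilon\ge\frac12$, then $R_n\le n\le16er$ and we are done. Otherwise put $\delta_j:=\max\{d_j,\varepsilon\}$.

Let $P$ be the instance with means $\frac12,\frac12-\delta_2,\dots,\frac12-\delta_p$. Let $P_j$ be obtained from it by raising the mean of arm $j$ to $\frac12+\delta_j$. All these instances lie in $\mathcal E(d)$. Under $\phi$, the divergence between the laws of the first $n$ stages under $P$ and $P_j$ is $2\delta_j^2E_PT_n(j)$. The Bretagnolle–Huber inequality $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ gives

$$2r\ge\frac{n\delta_j}2\big[P(T_n(j)>n/2)+P_j(T_n(j)\le n/2)\big]\ge\frac{n\delta_j}4e^{-2\delta_j^2E_PT_n(j)}.$$

Write $\psi(x):=x^{-1}\log(ex/\varepsilon)$. The last display says that $\delta_jE_PT_n(j)\ge\psi(\delta_j)/2$, and so $\sum_{j\ge2}\psi(\delta_j)\le2r$. Since $\psi(\delta_j)\ge2$, it also follows that $p-1\le r$. Finally, $\psi$ is decreasing on $[\varepsilon,\infty)$, so (4.2) gives $R_n\le r+C(8er+2r)$ throughout $\mathcal E(d)$. ∎

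### 5.1. Examples

**Example 5.3 (Gaussian).** For Gaussian rewards with variance $1$,

$$g^J_{ti}(x)=x+\frac{1+\sqrt{2f_{v(t)}}}{\sqrt i}.$$

This has exactly the form $x+\sqrt{2a_{ti}}$ of [1, Example 5.5]. It satisfies B, and $g^J_{2n,n}(x)-x=O(\sqrt{\log n/n})$. Thus A1 is the only hypothesis of Corollary 2.2 that it violates.

**Example 5.4 (Bernoulli and bounded rewards).** Let $\mathcal N$ be any family of laws on $[0,1]$, and take $\sigma=\frac12$. Put

$$J(x,z)=x\log\frac xz+(1-x)\log\frac{1-x}{1-z}\qquad(0\le x\le z<1),$$

and $J=\infty$ elsewhere. Hoeffding's bound gives P1, and Pinsker's inequality gives P4. The regret is at most $C\sqrt{pn}$ for all $n\ge p$. For Bernoulli arms with means in $(0,1)$ the policy is also asymptotically efficient.

## 6. Conclusion

For sub-Gaussian rewards with known scale, one function of the time, the count and the sample mean gives the minimax order, a finite-time logarithmic bound and Agrawal's asymptotic constant, for every number of arms. For Gaussian rewards, normalised monotone indices cannot do this, so the obstacle is monotonicity in time rather than the index structure. We have not optimised the absolute constants. We also leave open whether the same schedule works for indices based on the empirical measure.

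## Appendix

**Proof of Theorem 2.1.** Put $z:=\frac12$ and $k:=\lfloor n/p\rfloor$. For a reward sequence define

$$N:=\min\{i\le n:g_{ni}(X_1,\dots,X_i)<z\},\qquad\min\varnothing:=\infty,$$

and let $N_j$ be its value for arm $j$. Write $P_m$ for the law of a reward sequence with mean $m$, and put $\pi:=P_z(N\le k)$. By A1 and B, we have the following fact.

$(*)$ At a decision $t\le n$, an arm $j$ with count $N_j$ is not played if some other arm has sample mean at least $z$.

We show that each of (a) and (b) forces $\pi\le p^{-1/25}$, and that this bound implies the theorem. Throughout, $p$ is sufficiently large.

*Step 1: (a) implies $\pi\le p^{-1/25}$.* Put $D:=p^{1/12}$. Fix a power of two $i\le k$, and let

$$\pi_i:=P_z(i\le N<2i),\qquad\eta:=\frac1{4\sqrt i},\qquad\delta:=(i/n)^{2/3}\le\tfrac14,\qquad\ell:=\lceil\delta i\rceil.$$

Consider two arms with means $m_1=z+2\eta$ and $m_2=z+\eta$, and the events

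$$\begin{aligned}E_1&:=\{i\le N_1<2i\},&E_2&:=\Big\{\sum_{l\le\ell}(X^2_l-z)\ge\sqrt\ell\Big\},\\E_3&:=\{T_{i+1}(2)\ge\ell\},&E_4&:=\Big\{\sum_{\ell<l\le s}(X^2_l-z)>-\sqrt\ell\ \text{ for all }s>\ell\Big\}.\end{aligned}$$

Lemma 3.3 gives $P(E_1)\ge e^{-1/2}\pi_i^2$. The event $E_2$ is independent of $E_1$ and has probability at least $0.15$. Thus $P(E_1\cap E_2)\ge0.09\pi_i^2$.

The event $E_3$ depends on arm $2$ only through its first $\ell-1$ rewards. Hence $E_4$ is independent of $E_1\cap E_2\cap E_3$. By Lemma 3.1,

$$P(E_4)\ge1-e^{-2\eta\sqrt\ell}\ge\eta\sqrt\ell\ge\sqrt\delta/4.$$

We claim that $P(E_3^c)\le C\sqrt D\,\delta^{1/4}$. If $\ell=1$, then $E_3$ is certain. Otherwise $\ell\le2\delta i\le i/2$. Change the mean of arm $2$ to $z+1/(2\sqrt\ell)$, so that arm $1$ becomes inferior with gap at least $1/(7\sqrt\ell)$. On $E_3^c$, arm $1$ is played at least $i/2$ times in the first $i+1$ stages. Assumption (a) and Lemma 3.3 give

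$$D\sqrt{i+1}\ge\frac{i}{14\sqrt\ell}\,e^{-1/4}P(E_3^c)^2,$$

which proves the claim.

Return to the original means, and suppose that all four events occur. Any decision at which arm $1$ has count $N_1$ has $t\ge i+1$. By $E_3$, arm $2$ then has count at least $\ell$, and by $E_2\cap E_4$ its sample mean is at least $z$. So $(*)$ gives $T_n(1)<2i\le n/2$. Therefore

$$D\sqrt n\ge R_n\ge\frac{\eta n}2\cdot\frac{\sqrt\delta}4\big(0.09\pi_i^2-C\sqrt D\,\delta^{1/4}\big).$$

It follows that

$$\pi_i^2\le C\big(\sqrt D\,\delta^{1/4}+D\sqrt{i/(n\delta)}\big)\le CD(i/n)^{1/6}.$$

Summing $\pi_i$ over the powers of two $i\le k$ gives

$$\pi\le C\sqrt D\,(k/n)^{1/12}\le Cp^{-1/24}\le p^{-1/25}.$$

*Step 2: (b) implies $\pi\le p^{-1/25}$.* Here $k=p$. Put $\eta:=p^{-1/2}$. Give arm $1$ the mean $z+2\eta$, give $\lceil\sqrt p\rceil$ rival arms the mean $z+\eta$, and give the remaining arms the mean $0$. Then $\sum_{j\ge2}\Delta_j^{-1}\le4p$, so (b) gives $R_n\le8p^{5/4}\log p$.

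A rival's first reward exceeds $z+1$ with probability at least $0.15$. Given this, Lemma 3.1 shows that its sample mean stays above $z$ for ever with probability at least $1-e^{-2\eta}\ge\eta$. So, with probability at least $1-e^{-0.15}>0.13$, some rival's sample mean always exceeds $z$.

Independently, $N_1\le k$ with probability at least $e^{-4}\pi^2$, by Lemma 3.3. When both events occur, $(*)$ gives $T_n(1)\le k\le n/2$. Hence

$$8p^{5/4}\log p\ge R_n\ge0.13\,e^{-4}\pi^2\,p^{3/2}/2.$$

Thus $\pi^2\le Cp^{-1/4}\log p$, which gives the required bound.

*Step 3: $\pi\le p^{-1/25}$ implies the theorem.* Put $\Delta:=\frac1{20}\sqrt{p\log p/n}$, so that $\sqrt{p/n}\le\Delta\le\frac1{20}$. Give arm $1$ the mean $z-\Delta$ and the other $p-1$ arms the mean $z-2\Delta$. For $j\ge2$, Lemma 3.3 gives

$$P(N_j\le k)^2\le e^{4k\Delta^2}\pi\le p^{1/100-1/25}\le\tfrac14.$$

Let $A$ be the event that $g_{2n,n}(X^1_1,\dots,X^1_n)<z$. By (2.2), $P(A)\ge\frac12$, and $A$ is independent of $N_2,\dots,N_p$. We claim that, on $A$,

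$$\sum_{j\ge2}T_{2n}(j)\ge k\sum_{j\ge2}1\{N_j>k\}.$$

If $T_{2n}(1)\le n$, the left side is at least $n\ge kp$. Otherwise arm $1$ is played with count $n$ at some decision $t\in[n,2n)$. By A1 its index is then below $z$, and so are all the other indices. Every other count is less than $n$, so A1 gives $g_{n,T_t(j)}\le g_{t,T_t(j)}<z$ for each arm $j\ge2$. Hence $T_t(j)\ge N_j$, which proves the claim.

Taking expectations,

$$R_{2n}\ge\Delta\cdot\frac12\cdot\frac{k(p-1)}2\ge\frac{\Delta n}{16}=\frac1{320}\sqrt{pn\log p}.\qquad∎$$

**Proof of the bound in Remark 2.3.** By [16, Lemma 9.3], for $t\ge2$ and $u>0$ the rewards of a best arm satisfy

$$P\Big(\min_{i\le t}\big\{\bar X_i+2\sqrt{\log(t/i)/i}\big\}\le m^*-u\Big)\le\frac{15}{tu^2}.$$

So at decision $t$, the expected amount by which the highest index falls short of $m^*$ is at most $C/\sqrt t$. Plays of arms $j$ with index below $m^*-\Delta_j/2$ therefore cost at most $C\sqrt n$ in total.

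At any other play of an inferior arm $j$, its count $i$ satisfies $i\le\Lambda_j(\Delta_j/4)$ or $i\le64\Delta_j^{-2}\log(n/i)$. These plays cost at most $C\Delta_j^{-1}\log(e+n\Delta_j^2)$ in expectation. Use this bound for gaps above $\sqrt{p\log p/n}$. The smaller gaps cost at most $\sqrt{pn\log p}$, and the initial plays cost at most $p$. ∎
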